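# A Four-Thirds Threshold for Highest Density Regions of Post-Processed Posteriors at Diagonal Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Lee and Lee (2020) obtain a posterior for a $k$-banded $p\times p$ covariance matrix by banding draws from the inverse-Wishart posterior. For fixed $p$, they prove that its highest posterior density region of level $1-\alpha$ has expected mass tending to $1-\alpha$ under a conventional posterior. We determine how far this extends to growing dimension when the true covariance is diagonal with entries in a suitable interval, both priors are diffuse, and $k\le n^{1/3-\eta}$ and $pk^3\le n^{2-\eta}$ for some $\eta>0$. With $d\asymp pk$ free parameters, the conventional posterior mass of the region is
$$\Phi\big(z_\alpha-\sqrt2\,d^{3/2}/n^2\big)+o_P(1).$$
In this setting the region is therefore valid if and only if $d=o(n^{4/3})$, and its mass tends to zero when $d/n^{4/3}\to\infty$. When the true covariance is a multiple of the identity, a Frobenius ball computed from the same draws remains valid throughout the stated range. The main tool is a local limit theorem for Gaussian quadratic forms whose number may exceed the sample size.

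## 1 Introduction

In this paper, we find a dimension threshold for the credible regions of the post-processed posterior of Lee, Lee and Lee (2020), henceforth LLL. Their method samples from the unrestricted inverse-Wishart posterior and sets the entries outside a band to zero. It thus avoids the difficult computations that come with a prior on banded matrices.

LLL support the method in two ways. First, they give nearly matching upper and lower bounds on its spectral norm risk, which allow $p$ to be much larger than $n$. Second, they compare it with a *conventional* posterior, whose prior is placed directly on banded matrices. Their Theorem 3.3 says that the highest posterior density (HPD) region of the post-processed posterior is asymptotically, on average, a credible region of the conventional posterior. This comparison assumes that $p$ is fixed and that both posteriors satisfy a Bernstein–von Mises theorem in total variation. LLL close by asking where the theoretical support for post-processing ends.

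Point estimation is well understood. The banded sample covariance is rate optimal over bandable classes (Xiao and Bunea, 2014). Post-processed posteriors attain minimax rates for conditional mean operators (Lee, Lee and Lee, 2021) and for sparse covariances (Lee and Lee, 2021).

Less is known about joint credible regions. Sarkar, Khare, Ghosh and Wand (2023) prove a Bernstein–von Mises theorem for unstructured covariances when $p^5=o(n)$. Yano and Kato (2020) and Chevaux et al. (2026) study credible rectangles, whose shape is chosen in advance. An HPD region is a level set of a density, and here that density is an integral over all entries outside the band. The Wishart density approximations of Chételat and Wells (2019) concern $p=o(n)$, and the saddlepoint approximation of Katsevich (2025) has an error of order $d^2/n$. We know of no earlier result on the HPD region of LLL with $p>n$.

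We consider diagonal true covariances. This case is favourable to the method: the parameters inside and outside the band are orthogonal, so for fixed $p$ the two posteriors have the same Gaussian limit. Under Conditions B1–B4 below, with $d$ the number of free parameters, we show that

1. the HPD region is valid when $d=o(n^{4/3})$, which permits $p/n\to\infty$;
2. its conventional posterior mass follows an explicit curve when $d\asymp n^{4/3}$, and tends to zero when $d/n^{4/3}\to\infty$;
3. if the truth is a multiple of the identity, a Frobenius ball is valid on both sides of the threshold.

The exponent has a simple source. The posterior covariance of the band behaves like the sample covariance of $n(n-1)/2$ vectors in $\mathbb R^d$, one for each pair of observations. The HPD region adapts its shape to the noise in this matrix. Inverting the matrix inflates a typical quadratic form by $2d^2/n^2$, and this matters once it is comparable with the standard deviation $(2d)^{1/2}$. The same balance gives the exponent $2/3$ for chi-squared approximations (Portnoy, 1988; He et al., 2021), here with $n^2$ in place of the sample size. Passing to a Euclidean ball parallels the modification of Hotelling's test by Bai and Saranadasa (1996).

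Most of the work lies in justifying this picture for the actual density. We write the inverse-Wishart law as a mixture of weighted sums of Gaussian rank-one matrices. This is the ergodic decomposition of Olshanski and Vershik (1996), identified for the complex inverse-Wishart law by Assiotis (2019). We then study a Fourier integral for Gaussian quadratic forms. Barvinok and Rudelson (2022) analyse such an integral through the same quantities that we use: the sum of squares of an orthonormal basis, the third trace and the Schatten 4-norm. In their regime the non-Gaussian terms are typically small. In ours they can diverge, and we rule out cancellation by Cartan's minimum modulus theorem.

Section 2 defines the two posteriors. Section 3 states the coverage theorems and the local limit theorem, and Section 4 concludes. All proofs are in the supplementary material that follows.

## 2 Post-Processed and Conventional Posteriors

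Let $\mathbb X_n=(X_1,\dots,X_n)$ be a random sample from $N_p(0,\Sigma_0)$, and let $S=n^{-1}\sum_aX_aX_a^T$. For $1\le k<p$, let $\mathcal H$ be the space of symmetric matrices whose entries vanish for $|i-j|>k$. We give it the Frobenius inner product and norm $|\cdot|$. Its dimension is
$$d=(k+1)(p-k/2)\asymp pk .$$
The banding map $B_k$ sets the entries with $|i-j|>k$ to zero, and $\|\cdot\|$ is the operator norm. For fixed $0<M_1<M_0$, the parameter space is
$$\mathcal B_{p,k}=\{\Sigma\in\mathcal H:M_1I\preceq\Sigma\preceq M_0I\}.$$

As in LLL, $IW_p(A,\nu)$ has density proportional to $(\det\Sigma)^{-\nu/2}\exp\{-\operatorname{tr}(\Sigma^{-1}A)/2\}$. A draw from the post-processed posterior is produced as follows.

**Step 1.** Draw $\Sigma\sim IW_p(nT,\nu_n+n)$, where $T=S+A_n/n$. This is the posterior for the initial prior $IW_p(A_n,\nu_n)$.

**Step 2.** Return $B_k(\Sigma)+[\epsilon_n-\lambda_{\min}\{B_k(\Sigma)\}]_+I$.

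Let $q_n$ be the Lebesgue density of $B_k(\Sigma)$ on $\mathcal H$. The post-processed posterior has density $q_n$ on $\{\lambda_{\min}>\epsilon_n\}$. Its remaining mass lies on the null set $\{\lambda_{\min}=\epsilon_n\}$ and will be shown to be $o_P(1)$.

An *HPD region* $C_{1-\alpha,n}$ is a set of post-processed mass $1-\alpha$ that, within $\{\lambda_{\min}>\epsilon_n\}$, lies between $\{q_n>c_n\}$ and $\{q_n\ge c_n\}$ for some $c_n$. The *conventional posterior* $\pi^c(\cdot\mid\mathbb X_n)$ is the ordinary posterior for a prior $\pi^c$ on $\mathcal B_{p,k}$.

## 3 Coverage of Credible Regions in High Dimensions

### 3.1 Highest Posterior Density Regions

We let $p$ and $k$ depend on $n$, and we assume the following.

**B1.** (Dimensions) $p\to\infty$, and for some fixed $\eta>0$ we have $k\le n^{1/3-\eta}$ and $pk^3\le n^{2-\eta}$.

**B2.** (Initial prior) $A_n$ is positive definite, $\|A_n\|=O(1)$, $\nu_n-2p$ is a fixed positive integer, and $\epsilon_n\downarrow0$.

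**B3.** (Conventional prior) $\pi^c$ has density proportional to $e^{-\varphi}$ on $\mathcal B_{p,k}$. The function $\varphi$ is twice continuously differentiable, with $|\nabla\varphi|^2=O(pk^2)$ and $\|\nabla^2\varphi\|=O(k)$ uniformly on $\mathcal B_{p,k}$.

**B4.** (Truth) $\Sigma_0$ is diagonal, with entries in a fixed compact subset of $(\max\{M_1,M_0/2\},M_0)$.

Condition B2 covers the choice $A_n=I$, $\nu_n=2p+3$ used by LLL. Condition B3 covers the uniform prior, and densities proportional to $(\det\Sigma)^{-a}\exp\{-\operatorname{tr}(\Lambda\Sigma^{-1})/2\}$ on $\mathcal B_{p,k}$ with $|a|+\|\Lambda\|=O(k)$. For every permitted bandwidth, B1 allows $d$ on both sides of $n^{4/3}$. The lower limit $M_0/2$ in B4 makes the conventional posterior log-concave with high probability. No Bernstein–von Mises condition is assumed.

Let $\Phi$ be the standard normal distribution function, and let $z_\alpha=\Phi^{-1}(1-\alpha)$.

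**Theorem 3.1.** *Suppose B1–B4 hold and $0<\alpha<1$. Then*
$$\pi^c(C_{1-\alpha,n}\mid\mathbb X_n)-\Phi\Big(z_\alpha-\frac{\sqrt2\,d^{3/2}}{n^2}\Big)\longrightarrow0$$
*in probability under $\Sigma_0$. In particular, $E_{\Sigma_0}\pi^c(C_{1-\alpha,n}\mid\mathbb X_n)\to1-\alpha$ if and only if $pk=o(n^{4/3})$.*

The next statement is an immediate special case.

**Corollary 3.2.** *Fix $k\ge1$ and $\sigma^2\in(\max\{M_1,M_0/2\},M_0)$. Let $\Sigma_0=\sigma^2I$, let $\pi^c$ be uniform, and take $A_n=I$, $\nu_n=2p+3$ and $\epsilon_n\downarrow0$. If $p=\lfloor n^a\rfloor$, then*
$$\lim_{n\to\infty}E_{\Sigma_0}\pi^c(C_{1-\alpha,n}\mid\mathbb X_n)=\begin{cases}1-\alpha,&0<a<4/3,\\ \Phi\{z_\alpha-\sqrt2\,(k+1)^{3/2}\},&a=4/3,\\ 0,&4/3<a<2.\end{cases}$$

Thus Theorem 3.3 of LLL cannot be extended to $pk\asymp n^{4/3}$, even for a tridiagonal model with white noise data. The failure occurs while the estimation rate $(k+\log p)/n$ is still nearly parametric.

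For a sense of scale, LLL simulate with $p=100$, $k=5$ and $n\le100$. At $n=100$ we have $d=585$ and $\sqrt2d^{3/2}/n^2\approx2.0$, for which the formula gives about $0.36$ at nominal level $0.95$. This only evaluates an asymptotic formula. Their simulations concern intervals for one functional at non-diagonal covariances, which Theorem 3.1 does not address.

### 3.2 Frobenius Balls

Let $D_{1-\alpha,n}$ be the smallest closed Frobenius ball in $\mathcal H$ that is centred at $B_k(T)$ and has post-processed mass at least $1-\alpha$.

**Theorem 3.3.** *Suppose B1–B4 hold, $0<\alpha<1$, and $\Sigma_0$ is a multiple of the identity. Then $\pi^c(D_{1-\alpha,n}\mid\mathbb X_n)\to1-\alpha$ in probability.*

In Corollary 3.2, the ball is therefore valid for every $0<a<2$. The loss of coverage there comes from the shape of the HPD region.

### 3.3 A Local Limit Theorem

A Gaussian log-density in dimension $d$ fluctuates on the scale $d^{1/2}$. To locate a level set, it suffices to know the log-density up to $o(d^{1/2})$. We need this accuracy at draws from *both* posteriors, and the following theorem provides it. We write $\gamma$ for the standard Gaussian measure and for its density.

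**Theorem 3.4.** *Fix $C_0,\eta_0>0$. Let $d\le C_0n^{4/3}$ and $r=d^{1/2}$. Let $K_1,\dots,K_d$ be Frobenius-orthonormal real symmetric matrices such that*
$$s^2:=\Big\|\sum_jK_j^2\Big\|\le\frac{C_0n}{r},\qquad \Theta:=\sum_{j,l,m}\{\operatorname{tr}(K_jK_lK_m)\}^2\le rn^{1-\eta_0}.\tag{1}$$
*Let $\omega_1\ge\omega_2\ge\cdots$ satisfy $\sum_a\omega_a^2=1$ and $C_0^{-1}\le\omega_a(n+a)^2n^{-3/2}\le C_0$. For independent standard Gaussian vectors $g_a$, define $V\in\mathbb R^d$ by*
$$V_j=2^{-1/2}\sum_{a\ge1}\omega_a(g_a^TK_jg_a-\operatorname{tr}K_j).\tag{2}$$
*There is $c=c(\eta_0)>0$ with the following property. For all large $n$, $V$ has a continuous density $f\gamma$, and there is a set $\mathcal E$, not depending on $\omega$, such that:*

*(a) $\gamma(\mathcal E^c)\le\exp(-r\log^{20}n)$, and $P(V\notin\mathcal E)\to0$ uniformly in $\omega$.*

*(b) On the ball of radius $n^{-2}$ about any point of $\mathcal E$, we have $\log f\le rn^{-c}$ everywhere, and $\log f\ge-rn^{-c}$ outside a fraction $1/n$ of the volume.*

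## 4 Conclusion

Under B1–B4, the interpretation of the post-processed HPD region as a conventional credible region holds exactly when $pk=o(n^{4/3})$. This limits any general extension of the coverage theorem of LLL, and the limit is attained at the diagonal covariances in B4.

We have not proved validity below the threshold for non-diagonal $\Sigma_0$. We have also not treated bandwidths of order $n^{1/3}$ or more, where terms of size $pk^2/n$ can no longer be neglected at the threshold. Finally, our criterion is conventional posterior mass, as in LLL; frequentist coverage at a fixed $\Sigma_0$ is a separate question.

## Supplementary Material

### S1 Notation and Standard Tools

Put
$$L=\log n,\qquad r=d^{1/2},\qquad\Delta=d^2/n^2,\qquad\kappa=L^8pk^2/n .$$
By B1, $L\kappa=o(r)$, $L\Delta=o(d)$ and $r=o(n)$. Constants $c,C>0$ may change between occurrences. We write $\|\cdot\|_4$ for the Schatten 4-norm and $\|\cdot\|_F$ for the Hilbert–Schmidt norm of an operator.

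Let $E_1,\dots,E_d$ be an orthonormal basis of $\mathcal H$, which we identify with $\mathbb R^d$. The matrix $\sum_jE_j^2$ does not depend on the basis. It is diagonal, with entries at most $k+1$. For $H\in\mathcal H$ and $y\in\mathbb R^p$,
$$|Hy|\le|H|\,[y],\qquad\text{where }[y]^2=\max_i\sum_{j:|j-i|\le k}y_j^2 .\tag{3}$$

The map $\Sigma\mapsto\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$ commutes with $B_k$. It preserves level sets of densities and the bounds in B2 and B3. We therefore take $\Sigma_0=I$. The support of $\pi^c$ becomes a convex set $\mathcal K\subset\mathcal H$, and by B4 there is a fixed $c_0>0$ such that
$$\{\Sigma\in\mathcal H:\|\Sigma-I\|\le c_0\}\subset\mathcal K\subset\{\|\Sigma-I\|\le1-c_0\}.$$

Put $N=T-I$. Standard Gaussian covariance bounds show that, with probability tending to one,
$$\|T\|\le C(1+p/n),\qquad\max_{i,j}|N_{ij}|\le C(L/n)^{1/2},\qquad\max_{I_1,I_2}\|N_{I_1I_2}\|\le C(kL/n)^{1/2},\tag{4}$$
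where $I_1,I_2$ range over index intervals of length at most $2k+1$.

We use Gaussian concentration, hypercontractivity, and the Poincaré, logarithmic Sobolev and Anderson inequalities. We also use the following facts.

**T1.** (Pisier, 1986) For a locally Lipschitz function $F$ of a standard Gaussian vector and $t\ge2$,
$$\|F-EF\|_{L^t}\le Ct^{1/2}\,\big\||\nabla F|\big\|_{L^t}.$$

**T2.** (Bakry–Émery criterion and Otto and Villani, 2000) If $\mu$ is $c$-strongly log-concave, then
$$W_2^2(\nu,\mu)\le c^{-2}\int|\nabla\log(d\nu/d\mu)|^2\,d\nu .$$

**T3.** Let $\bar Y$ be the average of $m$ independent positive semidefinite $d\times d$ matrices $Y_a$. Symmetrization and the inequality of Rudelson (1999) give
$$(E\|\bar Y-E\bar Y\|^2)^{1/2}\le C\{(\theta\|E\bar Y\|)^{1/2}+\theta\},\qquad\theta=\frac{\log(2d)}m\big(E\max_a\|Y_a\|^2\big)^{1/2}.$$
If $EY_a\succeq cI$ and $EY_a^2\preceq vI$, then
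$$P\{\lambda_{\min}(\bar Y)\le c/2\}\le d\,e^{-mc^2/(8v)}.$$
The latter follows from the matrix Laplace bound of Tropp (2012) and $e^{-y}\le1-y+y^2/2$ for $y\ge0$.

**T4.** (Cartan; see Levin, 1980, Chapter I, Theorem 11) Let $F$ be holomorphic on $\{|t|\le6\}$, with $F(0)\ne0$ and $|F|\le e^\beta|F(0)|$ there. For $0<\varepsilon<1/2$,
$$|F(t)|\ge|F(0)|e^{-C\beta\log(1/\varepsilon)}$$
for all $t\in[0,1]$ outside a set of length at most $\varepsilon$.

### S2 A Mixture Representation

Call a non-increasing sequence $w$ *regular* if $c\,n/(n+a)^2\le w_a\le Cn/(n+a)^2$ for all $a\ge1$, for suitable fixed constants. Put $m_1=\sum_aw_a$ and $m_2=n\sum_aw_a^2$.

**Lemma S1.** *There is a random sequence $w$, independent of the data, such that the initial posterior is the law of*
$$\Sigma=\sum_{a\ge1}w_aT^{1/2}g_ag_a^TT^{1/2},$$
*where the $g_a$ are independent standard Gaussian vectors, independent of $w$. Moreover, for $t>0$,*
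$$P(w\text{ is not regular})\le Ce^{-cn},\qquad P(w\text{ is regular},\ |m_1-1|+|m_2-1|>t/n)\le Ce^{-ct^2}.$$

*Proof.* Let $\nu'=n+\nu_n-2p$. Put $\Xi_j=n(Z_jZ_j^T)^{-1}$, where $Z_j$ is a standard Gaussian $j\times(j+\nu'-1)$ matrix. The initial posterior is the law of $T^{1/2}\Xi_pT^{1/2}$.

For $J\ge j$, the leading $j\times j$ block of $\Xi_J$ has the law of $\Xi_j$. Let $s_1\le s_2\le\cdots$ be the singular values of $Z_J$. Set $w_a^{(J)}=n/(Js_a^2)$ for $a\le J$, and zero otherwise. The eigenvectors of $\Xi_J$ are Haar distributed, so
$$\Xi_j\overset d=W^{-1/2}\Big(\sum_{a\le J}w_a^{(J)}g_ag_a^T\Big)W^{-1/2},\qquad W=J^{-1}\sum_{a\le J}g_ag_a^T .\tag{5}$$

Szarek (1991) shows that the $a$th smallest singular value $s_a'$ of a square standard Gaussian matrix of size $J'$ lies between $ca/\sqrt{J'}$ and $Ca/\sqrt{J'}$ with probability at least $1-Ce^{-ca^2}$, for $a\le J'/2$. The lower bound extends to larger $a$ by monotonicity. Completing $Z_J$ to a square matrix gives $s_a'\le s_a\le s'_{a+\nu'-1}$ by interlacing. Also, for large $J$, $s_1\ge cn/\sqrt J$ except with probability $e^{-n}+e^{-cJ}$ (Rudelson and Vershynin, 2009).

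These bounds and $E\sum_aw_a^{(J)}=n/(\nu'-2)$ make $w^{(J)}$ tight in $\ell^1$ as $J\to\infty$. They also show that a subsequential limit $w$ is regular except with probability $Ce^{-cn}$. Since $W\to I$, (5) gives $\Xi_j\overset d=\sum_aw_ag_ag_a^T$ for every $j$.

Now take $j=n$. For $i=1,2$ and a large constant $C_1$, let $F_i=n^{-1}\operatorname{tr}\{\min(\Xi_n,C_1)^i\}$, with the minimum applied to eigenvalues. This is a $C/n$-Lipschitz function of $Z_n$. By Gaussian concentration and Jensen's inequality, $E(F_i\mid w)$ is sub-Gaussian about its mean with scale $C/n$.

The event $\|\Xi_n\|>C_1$ has probability $O(e^{-cn})$, both unconditionally and given any regular $w$. The inverse-Wishart moment formulas therefore give $EF_i=i+O(1/n)$. For regular $w$, direct computation gives
$$E(F_1\mid w)=m_1+O(1/n),\qquad E(F_2\mid w)=m_1^2+(1+1/n)m_2+O(1/n).$$
The last assertion follows. ∎

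### S3 The Posterior Covariance of the Band

Define a symmetric operator $G$ on $\mathcal H$ by $\langle H,GH\rangle=\operatorname{tr}(THTH)$.

**Lemma S2.** *With probability tending to one, $G\succeq I/2$ and $\|G-I\|_F^2\le L\Delta+r$. Moreover,*
$$\operatorname{tr}G=d+o_P(r),\qquad\operatorname{tr}G^{-1}=d+2\Delta+o_P(\Delta+r),\qquad\log\det G=-\Delta+o_P(\Delta+r).$$

*Proof.* Let $\zeta(x,y)=B_k(xy^T+yx^T)/2$ and $\zeta_{ab}=\zeta(X_a,X_b)$, and put
$$G_0=\frac1{n(n-1)}\sum_{a\ne b}\zeta_{ab}\otimes\zeta_{ab}.$$
Then $EG_0=I$ and $G=(1-1/n)G_0+G_1$, where
$$\langle H,G_1H\rangle=n^{-2}\sum_a(X_a^THX_a)^2+2n^{-1}\operatorname{tr}(A_nHSH)+n^{-2}\operatorname{tr}(A_nHA_nH).$$
Thus $G_1\succeq0$ and $E\operatorname{tr}G_1\le Cd/n$. Hence $G-G_0$ has nuclear norm $O_P(d/n)=o_P(r)$.

*Operator norm.* For $\mathcal J\subset\{1,\dots,n\}$ of size $\lfloor n/2\rfloor$, let $S_{\mathcal J}$ be the sample covariance of that subsample. Then $G_0$ is the average over $\mathcal J$ of the operators with quadratic forms $\operatorname{tr}(S_{\mathcal J}HS_{\mathcal J^c}H)$.

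Given $S_{\mathcal J}$, each such operator is an average of independent operators with forms $|S_{\mathcal J}^{1/2}HX_b|^2$, $b\notin\mathcal J$. By (3), their norms are at most $\|S_{\mathcal J}\|[X_b]^2$. So T3 applies with $\theta\le CL^2k\|S_{\mathcal J}\|/n$. Since $\|S_{\mathcal J}\|$ has moments of order $1+p/n$, all moments of $\theta$ tend to zero.

The conditional mean has form $\operatorname{tr}(HS_{\mathcal J}H)$. Each column of $H$ is supported on an interval of length at most $2k+1$. The mean therefore differs from $I$ by at most the largest norm of $S_{\mathcal J}-I$ on such an interval, whose moments also tend to zero. By convexity,
$$E\|G_0-I\|^2\to0 .\tag{6}$$

*Hilbert–Schmidt norm.* The variance formula for U-statistics gives
$$E\|G_0-I\|_F^2=\frac{2}{n(n-1)}\Big\{E|\zeta_{12}|^4-d+2(n-2)\sum_{j,l}\operatorname{var}(X_1^TE_jE_lX_1)\Big\}.$$
The sum is at most $2\operatorname{tr}(\sum_jE_j^2)^2\le Cdk$. Also $E|\zeta_{12}|^2=d$, and the Poincaré inequality with (3) gives $\operatorname{var}|\zeta_{12}|^2\le CdkL$. Hence
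$$E\|G_0-I\|_F^2=\{2+o(1)\}\Delta+O(dk/n).$$

Let $B$ be a symmetric operator with $\|B\|_F=1$. The derivative of $\operatorname{tr}(BG_0)$ in a unit direction $(\dot X_a)$ is
$$\frac4{n(n-1)}\sum_{a\ne b}\langle B\zeta_{ab},\zeta(\dot X_a,X_b)\rangle .$$
By Cauchy–Schwarz and $|\zeta(x,y)|^2\le\sum_{|i-j|\le k}x_i^2y_j^2$, its square is at most $C(k/n)\|G_0\|\max_jS_{jj}$. The Poincaré inequality and (6) now give
$$\operatorname{var}\|G_0-I\|_F\le Ck/n,\qquad\operatorname{var}(\operatorname{tr}G_0)\le Cdk/n .$$
Therefore $\|G_0-I\|_F^2=2\Delta+o_P(\Delta+r)$ and $\operatorname{tr}G_0=d+o_P(r)$.

By (6), we may expand $\operatorname{tr}G_0^{-1}$ and $\log\det G_0$ to second order in the eigenvalues of $G_0-I$. This gives the stated formulas for $G_0$. The bounds on $G-G_0$ transfer all the assertions to $G$. ∎

For $h\in\mathcal H$, put $K_h=T^{1/2}(G^{-1/2}h)T^{1/2}$, and let $K_j=K_{E_j}$. Then $|K_h|=|h|$, so the $K_j$ are orthonormal.

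**Lemma S3.** *Suppose (4) holds and $G\succeq I/2$. Then $|G^{-1/2}B_k(T)|^2\le Cn$. If also $d=O(n^{4/3})$, then (1) holds with $\eta_0=\eta/3$ for large $n$.*

*Proof.* We have
$$|G^{-1/2}B_k(T)|^2=\sup_{H\in\mathcal H\setminus\{0\}}\frac{(\operatorname{tr}HT)^2}{\operatorname{tr}(THTH)}.$$
Since $S$ has rank at most $n$, $(\operatorname{tr}HS)^2\le n\operatorname{tr}(SHSH)\le n\operatorname{tr}(THTH)$. Also $(\operatorname{tr}HA_n/n)^2\le C|H|^2$. This proves the first claim.

The quantities in (1) do not depend on the basis. Using an eigenbasis of $G$ gives
$$s^2\le2\|T\|\Big\|\sum_jE_jTE_j\Big\|,\qquad\Theta\le8\sum_{j,l,m}\{\operatorname{tr}(TE_jTE_lTE_m)\}^2 .$$
Here $2\sum_jE_jTE_j=B_k(T)+\operatorname{diag}_i(\sum_{j:|j-i|\le k}T_{jj})$. Thus $s^2\le Ck(1+p/n)\le Cn/r$ when $d=O(n^{4/3})$.

Let $M$ be the zero-one matrix of the band, and let $\circ$ denote the entrywise product. Extending the last sum to a basis of all banded matrices gives $\Theta\le8\operatorname{tr}\{M(T\circ T)\}^3$. Entrywise, $T\circ T\le C(I+L\mathbf 1\mathbf 1^T/n)$. Hence
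$$\Theta\le CL^3\Big(pk^2+\frac{pk^3}n+\frac{p^2k^3}{n^2}+\frac{p^3k^3}{n^3}\Big)\le CL^3\Big(dk+\frac{d^3}{n^3}\Big)\le rn^{1-\eta/3}.\qquad∎$$

### S4 Quadratic Forms under the Two Posteriors

Independence of the $S_{ii}$ gives
$$\operatorname{tr}\Big(N\sum_jE_j^2\Big)=O_P\{k(p/n)^{1/2}+kp/n\}=o_P(r).\tag{7}$$
There are events of probability tending to one on which (4), (7) and Lemma S2 hold with deterministic $o(\cdot)$ terms. We fix any sequence of data sets in these events. From now on, probabilities are conditional on the data.

For a draw $\Sigma$ from the initial or the conventional posterior, put
$$u=(n/2)^{1/2}B_k(\Sigma-T),\qquad x=G^{-1/2}u .$$
For the initial posterior, let $y_a=T^{1/2}g_a$, $\xi_a=2^{-1/2}B_k(y_ay_a^T-T)$ and $\omega_a=w_a(n/m_2)^{1/2}$. The $\xi_a$ have mean zero and covariance $G$. By Lemmas S1 and S3,
$$u=(n/2)^{1/2}(m_1-1)B_k(T)+m_2^{1/2}\sum_a\omega_a\xi_a,\qquad x=\tau e+m_2^{1/2}V .\tag{8}$$
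Here $V$ is given by (2), $e$ is the unit vector in the direction of $G^{-1/2}B_k(T)$, and $|\tau|\le Cn|m_1-1|$. For regular $w$, the sequence $\omega$ satisfies the conditions of Theorem 3.4.

**Lemma S4.** *Under the initial posterior, $(|x|^2-d)/(2d)^{1/2}$ and $(|u|^2-d)/(2d)^{1/2}$ are asymptotically standard normal. Also $\langle e,x\rangle=O_P(1)$ and $\|B_k(\Sigma)-I\|=o_P(1)$.*

*Proof.* Fix a regular $w$. Let $\xi_a'$ be either $\xi_a$ or $G^{-1/2}\xi_a$, and let $\Omega$ be its covariance. By Lemma S2,
$$\operatorname{tr}\Omega=d+o(r),\qquad\operatorname{tr}\Omega^2=d+o(d),\qquad\operatorname{tr}\Omega^4=o(d^2).$$
The Poincaré inequality, (3) and hypercontractivity give
$$\operatorname{var}|\xi_1'|^2\le C\|T\|\,E(|\xi_1'|^2[y_1]^2)\le C(1+p/n)\,dkL=o(nd).$$
Since $\sum_a\omega_a^4\le C/n$, it follows that $\sum_a\omega_a^2|\xi_a'|^2=d+o_P(r)$.

The degenerate sum $\sum_{a\ne b}\omega_a\omega_b\langle\xi_a',\xi_b'\rangle$ has variance $\{2+o(1)\}d$. By de Jong (1987), such a sum is asymptotically normal if each index carries a vanishing share of the variance and the standardized fourth moment tends to 3. Infinite sums are covered by truncation in $L^2$.

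Each share is $O(1/n)$. In the fourth moment, a term vanishes if some index occurs only once. Two disjoint repeated pairs contribute $\{3+o(1)\}(2d)^2$, and four-cycles contribute $O(\operatorname{tr}\Omega^4)$. The remaining terms have total weight $O(1/n)$, and each expectation is $O(d^2)$ by hypercontractivity. Hence $(|\sum_a\omega_a\xi_a'|^2-d)/(2d)^{1/2}$ is asymptotically standard normal, uniformly over regular $w$.

By Lemma S1, $m_1-1$ and $m_2-1$ are $O_P(1/n)$. The shifts in (8) have squared norms $O_P(p/n)$ and $O_P(1)$, and $\|G\|=o(r)$. The shifts and the factor $m_2$ therefore change $|u|^2$ and $|x|^2$ by $o_P(r)$. The bound on $\langle e,x\rangle$ also follows from (8).

Finally, given regular $w$, each $\Sigma_{ij}-m_1T_{ij}$ is a centred Gaussian quadratic form with variance $O(1/n)$. By hypercontractivity and (4), $\max_{i,j}|(\Sigma-I)_{ij}|=O_P(Ln^{-1/2})$. Hence $\|B_k(\Sigma)-I\|=O_P(kLn^{-1/2})=o_P(1)$. ∎

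The last assertion shows that the eigenvalue adjustment in Step 2 occurs with probability $o(1)$. The conventional posterior gives no mass to $\{\lambda_{\min}\le\epsilon_n\}$ for large $n$. We may therefore ignore the adjustment and treat $C_{1-\alpha,n}$ as a level set of $q_n$ with mass $1-\alpha+o(1)$.

Let $\mu$ denote the law, and the density, of $u$ under the conventional posterior.

**Lemma S5.** *Let $u\sim\mu$.*

*(a) There is a coupling with $Z\sim\gamma$ such that $E|u-Z|^2\le C\kappa$.*

*(b) $\log\{\mu(u)/\gamma(u)\}\le o_P(r)$.*

*(c) The total variation distance between the laws of $u$ and $u+y$ tends to zero, uniformly over $|y|\le n^{-3/2}$.*

*(d) $(|u|^2-d)/(2d)^{1/2}$ is asymptotically standard normal.*

*Proof.* Put $\delta=L^2(k/n)^{1/2}$, so that $\kappa=np\delta^4$. Partition the indices into consecutive blocks of length $k$. Each block row of $B_{mk}(N)$ contains at most $2m-1$ full blocks and two triangular truncations of blocks. Triangular truncation increases the norm by a factor of at most $C\log(2k)$ (Kwapień and Pełczyński, 1970). So (4) gives
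$$\|B_{mk}(N)\|\le m\delta\qquad(m\ge1).\tag{9}$$

Write $D=\Sigma-I=B_k(N)+(2/n)^{1/2}u$. Expanding the log-likelihood shows that $\mu\propto\exp(-|u|^2/2-U)$ on $\{I+D\in\mathcal K\}$, where $U=U_0+U_3+U_4$ and
$$U_0=\varphi(\Sigma)-\tfrac12\operatorname{tr}(\Sigma^{-1}A_n),\qquad U_3=\frac n2\Big\{\operatorname{tr}(D^2N)-\frac23\operatorname{tr}D^3\Big\},$$
$$U_4=\frac n2\Big\{\sum_{m\ge4}(-1)^m\Big(1-\frac1m\Big)\operatorname{tr}D^m+\sum_{m\ge3}(-1)^m\operatorname{tr}(D^mN)\Big\}.$$
Derivatives below are in $u$. By B2 and B3, $|\nabla U_0|^2\le C\kappa$ and $\|\nabla^2U_0\|\le Ck/n$.

*Log-concavity.* In $\operatorname{tr}(D^mN)$ we may replace $N$ by $B_{mk}(N)$. By (9), the Hessian of $(n/2)\operatorname{tr}(D^mN)$ has norm at most $m^3(1-c_0)^{m-2}\delta$ for $m\ge2$. These bounds sum to $o(1)$. The part of the exponent not involving $N$ or $U_0$ is $(n/2)\operatorname{tr}(\log\Sigma+\Sigma^{-1})$, and $\log t+1/t$ is strongly convex on $[c_0,2-c_0]$. Hence $\mu$ is $c$-strongly log-concave.

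*Local bounds.* Let $\ell=(n\kappa)^{1/4}=L^2(pk^2)^{1/4}$ and $\mathcal D=\{\|u\|_4\le3\ell\}$. On $\mathcal D$,
$$\|D\|_4\le6p^{1/4}\delta=6(\kappa/n)^{1/4}\to0,\qquad|D|\le6p^{1/2}\delta,\qquad|u|^2\le9L^4pk .$$
In particular, $\mathcal D$ lies in the interior of the support. Hölder's inequality for Schatten norms and (9) give
$$|\nabla U|\le C\kappa^{1/2},\qquad|\langle u,\nabla U_4\rangle|\le C\kappa\qquad\text{on }\mathcal D.\tag{10}$$

(a) Let $\chi$ be a smooth cutoff of $\|u\|_4/\ell$, equal to one on $[0,2]$ and zero on $[3,\infty)$. Since $E\|Z\|_4^4\le3p(k+1)^2$, Gaussian concentration gives $P(\|Z\|_4>\ell)\le e^{-L^4/4}$. By (10), the probability measure proportional to $\chi^2\gamma$ has relative Fisher information $O(\kappa)$ with respect to both $\gamma$ and $\mu$. Applying T2 twice proves (a). Since $\kappa=o(\ell^2)$, we also obtain $\mu(\|u\|_4\le2\ell)\to1$.

(b) Extend $U|_{\mathcal D}$ to a $C\kappa^{1/2}$-Lipschitz function, and let $U_*$ be its Gaussian mean. The integral of $e^{-U}$ against $\gamma$ over the support is at least $\frac12\exp(-U_*-C\kappa^{1/2})$. By (a), $U(u)=U_*+O_P(\kappa^{1/2}+\kappa)$. This proves (b).

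(c) On $\mathcal D$ we have $|\nabla\log\mu|\le n$. Combine this with $\mu(\|u\|_4\le2\ell)\to1$.

(d) By (10) and the bound on $\nabla^2U_0$, we have $\langle u,\nabla U\rangle=P(u)+O(\kappa)$ on $\mathcal D$, where
$$P(u)=\langle a,u\rangle+2\operatorname{tr}[u^2\{N-2B_k(N)\}]-2^{3/2}n^{-1/2}\operatorname{tr}u^3$$
for a fixed vector $a$ with $|a|\le C\kappa^{1/2}$. By (7), $EP(Z)=o(r)$. Everywhere,
$$|\nabla P(u)|\le C\kappa^{1/2}(1+\|u\|_4/\ell)^2 .$$
The Poincaré inequality and the coupling in (a) now give
$$E\{\chi\,|\langle u,\nabla U\rangle|\}\le o(r)+C(\kappa^{1/2}+\kappa)=o(r).$$

Let $Q=(|u|^2-d)/(2d)^{1/2}$, and let $g$ be bounded with bounded derivative. Integration by parts against the vector field $u\chi g(Q)$ gives
$$E\Big[\chi\Big\{\frac{|u|^2}dg'(Q)-Qg(Q)\Big\}\Big]=\frac{E[g(Q)\{\chi\langle u,\nabla U\rangle-\langle u,\nabla\chi\rangle\}]}{(2d)^{1/2}}\to0,$$
because $|\langle u,\nabla\chi\rangle|\le C$. By (a), $|u|^2/d\to1$ in $L^1$. For a bounded Lipschitz $\psi$, take $g$ to be the bounded solution of Stein's equation $g'(t)-tg(t)=\psi(t)-\int\psi\,d\Phi$. Then $E\psi(Q)\to\int\psi\,d\Phi$. ∎

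### S5 Proof of Theorem 3.4

For $z\in\mathbb C^d$, put $K_z=\sum_jz_jK_j$. Set
$$b_0=(nr)^{1/4},\qquad b=L^5b_0,\qquad R=rL^{21},\qquad\mathcal G=\{h\in\mathbb R^d:\|K_h\|_4\le b\}.$$
Since $r\le Cn^{2/3}$, we have $b=o(n^{1/2})$ and $R\le b_0^2$. For $h\sim\gamma$,
$$E\|K_h\|_4^4\le3\operatorname{tr}\Big(\sum_jK_j^2\Big)^2\le3ds^2\le Cb_0^4 .$$
The map $h\mapsto\|K_h\|_4$ is 1-Lipschitz, so
$$\gamma(\|K_h\|_4>Cb_0+t)\le e^{-t^2/2}.\tag{11}$$

Near the origin, $\log Ee^{z^TV}=z^Tz/2+\Psi(z)$, where
$$\Psi(z)=\sum_{m\ge3}\frac{2^{m/2}}{2m}\Big(\sum_a\omega_a^m\Big)\operatorname{tr}K_z^m,\qquad\sum_a\omega_a^m\le(Cn^{-1/2})^{m-2}.\tag{12}$$
Whenever $\|K_{\operatorname{Re}z}\|\le2b$, we use $e^{\Psi(z)}$ to denote $e^{-z^Tz/2}Ee^{z^TV}$, even if the series diverges.

For $\rho\in[1/2,1]$, let $f_\rho\gamma$ be the density of $\rho V+(1-\rho^2)^{1/2}Z$, with $Z\sim\gamma$ independent of $V$. Thus $f_1=f$. For $v\in2\mathcal G$, Fourier inversion after exponential tilting by $v$ gives
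$$f_\rho(v)=\int e^{\Psi(\rho(v+ih))}\,\gamma(dh).\tag{13}$$
The next lemma shows that this integral converges absolutely. That justifies the inversion and gives continuity of the density.

**Lemma S6.** *Uniformly over $v\in2\mathcal G$ and $\rho\in[1/2,1]$,*
$$\int_{\mathcal G^c}|e^{\Psi(\rho(v+ih))}|\,\gamma(dh)\le e^{-crL^3}\int_{\mathcal G}|e^{\Psi(\rho(v+ih))}|\,\gamma(dh).$$

*Proof.* Put
$$Q_a=\rho\omega_a(I-\sqrt2\rho\omega_aK_v)^{-1},\qquad K_h^{(a)}=Q_a^{1/2}K_hQ_a^{1/2}.$$
As a function of $h$, $|e^{\Psi(\rho(v+ih))}|\gamma(h)$ is proportional to
$$\phi(h)=e^{-(1-\rho^2)|h|^2/2}\prod_{a\ge1}\det\{I+2(K_h^{(a)})^2\}^{-1/4}.$$
The $Q_a$ commute, decrease with $a$, and satisfy $\omega_aI/4\preceq Q_a\preceq2\omega_aI$. So the singular values of $K_h^{(a)}$ decrease with $a$, and $\sum_j(K_j^{(a)})^2\preceq4\omega_a^2s^2I$.

Define random $d\times d$ matrices by
$$h^TY_ah=2|K_h^{(a)}g_a|^2,\qquad\Gamma=(1-\rho^2)I+\sum_{a\text{ even}}Y_a,\qquad\bar\Gamma=E\Gamma .$$
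Pair consecutive factors of $\phi$. Using $Ee^{-|Kg|^2}=\det(I+2K^2)^{-1/2}$ for the upper bound and $\log(1+t)\le t$ for the lower bound, we get
$$\exp\{-h^T(\bar\Gamma+4\omega_1^2I)h/2\}\le\phi(h)\le Ee^{-h^T\Gamma h/2}.\tag{14}$$
The bound $\operatorname{var}(g^TBg)\le2|B|^2$ gives
$$c\omega_a^2I\preceq EY_a\preceq C\omega_a^2I,\qquad E(Y_a-EY_a)^2\preceq C\omega_a^4s^2I .\tag{15}$$
In particular $\bar\Gamma\succeq cI$. By (11), (14) and Anderson's inequality,
$$\int_{\mathcal G}\phi\ge\tfrac12(2\pi)^{d/2}e^{-Cd/n}(\det\bar\Gamma)^{-1/2}.\tag{16}$$

*The inverse determinant.* We claim that
$$E(\det\Gamma)^{-1}\le e^{Cr}(\det\bar\Gamma)^{-1}.\tag{17}$$
Starting from $\bar\Gamma$, replace $EY_a$ by $Y_a$ for $a=2,4,\dots$ in turn. At step $a$, condition on the earlier variables, and let $W$ be the sum of all terms other than the $a$th. The later terms are still expectations, so $W\succeq c(n+a)\omega_a^2I$.

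Write $W^{-1/2}Y_aW^{-1/2}=B(g_a)^TB(g_a)$, where $B(g)$ is the linear map $h\mapsto\sqrt2K^{(a)}_{W^{-1/2}h}\,g$. Put $t=1/(n+a)$ and $F(g)=\log\det\{I+B(g)^TB(g)\}$. Then $\|B(g)\|_F^2\le Cts^2|g|^2$ and $EF\le Ctd$. Since $\lambda/(1+\lambda)^2\le\log(1+\lambda)$, we also have $|\nabla F|^2\le Cts^2F$.

For $\lambda>0$, the logarithmic Sobolev inequality gives
$$\operatorname{Ent}(e^{-\lambda F})\le C\lambda^2ts^2E(Fe^{-\lambda F})\le C\lambda^2ts^2\,EF\,Ee^{-\lambda F}.$$
The second step holds because $F$ and $e^{-\lambda F}$ are negatively correlated. Herbst's argument yields $\log Ee^{-F}\le-EF+Ct^2ds^2$.

On the positive semidefinite cone, the Hessian of $\log\det(I+\cdot)$ is at least $-I$. So (15) gives
$$EF\ge\log\det\{I+E(B^TB)\}-Ct^2ds^2 .$$
Each replacement therefore multiplies the expected inverse determinant by at most $\exp\{Cds^2/(n+a)^2\}$. The exponents sum to at most $Cds^2/n\le Cr$, and Fatou's lemma proves (17).

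*The smallest eigenvalue.* Apply the second part of T3 to $Y_a/\omega_a^2$ for the even $a\in(nL^3,2nL^3]$. By (15) and $1+s^2\le Cn/r$,
$$P(\Gamma\not\succeq cL^{-9}I)\le e^{-crL^3}.$$
When $\Gamma\succeq cL^{-9}I$, Anderson's inequality and (11) give $N(0,\Gamma^{-1})(\mathcal G^c)\le e^{-cLb_0^2}\le e^{-rL^3}$. By (14), (17) and Cauchy–Schwarz,
$$\int_{\mathcal G^c}\phi\le(2\pi)^{d/2}E\{(\det\Gamma)^{-1/2}N(0,\Gamma^{-1})(\mathcal G^c)\}\le(2\pi)^{d/2}e^{-crL^3}(\det\bar\Gamma)^{-1/2}.$$
Comparison with (16) completes the proof. ∎

We now prove the theorem in five steps.

**Step 1: the set $\mathcal E$.** By (12), for $\|K_z\|_4\le3b$ and complex $|\rho|\le6$,
$$|\Psi(\rho z)|\le C\big(n^{-1/2}|\operatorname{tr}K_z^3|+n^{-1}|\operatorname{tr}K_z^4|+n^{-3/2}b^5\big).\tag{18}$$
On this convex set, $z\mapsto\Psi(\rho z)$ is Lipschitz with constant $\Lambda=Cb^2n^{-1/2}=CL^{10}r^{1/2}$.

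Let $z=v+ih$ with $v,h$ independent and standard Gaussian. The law of $z$ is invariant under multiplication by unit complex numbers, so $E\operatorname{tr}K_z^m=0$ for $m\ge1$. By T1 and (11),
$$\|\operatorname{tr}K_z^4\|_{L^R}\le CR^{1/2}b_0^3 .$$
Since $Ez_lz_m=0$, Wick's formula gives $E|\nabla\operatorname{tr}K_z^3|^2\le C\Theta$. The Hessian of $\operatorname{tr}K_z^3$ has norm at most $C\|K_z\|$. Applying T1 to this function and then to the norm of its gradient gives
$$\|\operatorname{tr}K_z^3\|_{L^R}\le C\{(R\Theta)^{1/2}+Rb_0\}.$$
By Markov's inequality, except with probability $2e^{-R}$, the right side of (18) is at most
$$CL^{25}r\{n^{-\eta_0/2}+(r/n)^{1/4}\}\le\beta:=rn^{-c_1},\qquad c_1=\min(\eta_0/3,1/13).$$

Let $\mathcal Z$ be the set of $(v,h)\in\mathcal G\times\mathcal G$ for which this bound holds and $|v|\le n$. Its complement has Gaussian measure at most $5e^{-R}$. Let $\mathcal Z_v$ be its section at $v$, and define
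$$\mathcal E=\{v:\gamma(\mathcal Z_v^c)\le e^{-R/2}\}.$$
This set does not depend on $\omega$, and $\gamma(\mathcal E^c)\le5e^{-R/2}$.

**Step 2: an analytic approximation.** Fix $v\in\mathcal E$. For complex $|\rho|\le6$ and $y\in\mathbb C^d$ with $|y|\le1/n$, put
$$F(\rho,y)=\int_{\mathcal Z_v}e^{\Psi(\rho(v+y+ih))}\,\gamma(dh).$$
This function is holomorphic. Since $\Lambda/n\le\beta$,
$$|F|\le e^{2\beta},\qquad F(0,0)=\gamma(\mathcal Z_v)\ge e^{-\beta}.\tag{19}$$

For $h\in\mathcal G$, the exponent has modulus at most $2\beta+\Lambda\operatorname{dist}(h,\mathcal Z_v)$. By Gaussian concentration and Cauchy–Schwarz, the absolute integral over $\mathcal G\setminus\mathcal Z_v$ is at most
$$C\exp(2\beta+C\Lambda^2-R/4)\le e^{-cR}.$$
Together with (13) and Lemma S6, this gives
$$|f_\rho(v+y)-F(\rho,y)|\le e^{-rL^2}\tag{20}$$
for real $\rho\in[1/2,1]$ and real $y$ with $|y|\le1/n$. Hence $f(v+y)\le e^{3\beta}$, which proves the upper bound in (b).

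**Step 3: a lower bound at one nearby point.** Apply T4 to $\rho\mapsto F(\rho,0)$ with $\varepsilon=n^{-11}$. By (19) and (20), there is $\rho\in[1-n^{-10},1)$ such that $f_\rho(v)\ge e^{-C\beta L}$.

Let $\gamma_\sigma$ be the $N(0,\sigma^2I)$ density, where $\sigma^2=1-\rho^2\le2n^{-10}$. Then
$$f_\rho(v)\gamma(v)=\int f(v')\gamma(v')\gamma_\sigma(v-\rho v')\,dv' .$$
The left side is at least $e^{-n^2}$, because $|v|\le n$. If $|v'-v|>n^{-2}$, then $|v-\rho v'|\ge n^{-2}/2$, and so $\gamma_\sigma(v-\rho v')\le e^{-n^5}$. These points contribute at most $e^{-n^5}$.

Since $\int\gamma(v')\gamma_\sigma(v-\rho v')\,dv'=\gamma(v)$, there is a real $y^*$ with $|y^*|\le n^{-2}$ and $f(v+y^*)\ge(1-e^{-n^4})f_\rho(v)$. By (20),
$$|F(1,y^*)|\ge e^{-C\beta L}.$$

**Step 4: a lower bound at most nearby points.** For each real $y'$ with $|y'|=n^{-2}$, consider
$$t\mapsto F\{1,y^*+t(y'-y^*)\}.$$
It is holomorphic and bounded by $e^{2\beta}$ for $|t|\le6$. By T4, its modulus is at least $e^{-C\beta L^2}$ on $[0,1]$ outside a set of length $n^{-3}$.

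Under the uniform law on the ball $\{|y|\le n^{-2}\}$, the conditional density of $t$ on each such segment is $dt^{d-1}\le d$. The exceptional fraction of the ball is thus at most $d/n^3\le1/n$. By (20), the lower bound in (b) follows with $c=c_1/2$.

**Step 5: the law of $V$.** Write $V=\sum_a\omega_a\xi_a'$, where the $\xi_a'$ are independent, centred and have identity covariance. Expanding the fourth power and using hypercontractivity gives
$$E\|K_V\|_4^4\le3ds^2+\sum_a\omega_a^4E|\xi_a'|^4\le3ds^2+Cd^2/n\le Cb_0^4 .$$
So $P(V\notin\mathcal G)\le CL^{-20}$.

On $\mathcal G\times\mathcal G$ we have $|\Psi(v+ih)|\le\beta+\Lambda\operatorname{dist}\{(v,h),\mathcal Z\}$. Lemma S6, Gaussian concentration and Cauchy–Schwarz give
$$P(V\in\mathcal G\setminus\mathcal E)\le2\iint_{(\mathcal G\setminus\mathcal E)\times\mathcal G}|e^{\Psi(v+ih)}|\,\gamma(dv)\gamma(dh)\le Ce^{\beta+C\Lambda^2}\gamma(\mathcal E^c)^{1/2}\to0 .$$
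This completes the proof of (a). ∎

### S6 Proofs of Theorems 3.1 and 3.3

**Proof of Theorem 3.3.** When $\Sigma_0$ is a multiple of $I$, the rescaling in Section S1 maps balls to balls. By Lemma S4, $D_{1-\alpha,n}$ has the form
$$\{|u|^2\le d+(2d)^{1/2}(z_\alpha+o(1))\}.$$
Lemma S5(d) gives the result. ∎

**Proof of Theorem 3.1.** By passing to subsequences, we may assume that $\Delta/r=d^{3/2}/n^2\to\lambda\in[0,\infty]$.

*Case 1: $\lambda=\infty$.* By Lemma S4, for large $C$ the ellipsoid $\{|x|^2\le d+Cr\}$ has more post-processed mass than $C_{1-\alpha,n}$. A level set of a density has the least volume among sets of at least its mass. In the coordinate $u$, therefore,
$$\operatorname{vol}(C_{1-\alpha,n})\le(\det G)^{1/2}(2\pi)^{d/2}e^{(d+Cr)/2}.$$
By Lemma S5(b) and (d), $\mu(u)\le(2\pi)^{-d/2}e^{-d/2+\Delta/4}$ outside a set of $\mu$-probability $o(1)$. By Lemma S2, $\log\det G=-\{1+o(1)\}\Delta$. Hence
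$$\pi^c(C_{1-\alpha,n}\mid\mathbb X_n)\le o(1)+e^{-\Delta/4+o(\Delta)}\to0 .$$

*Case 2: $\lambda<\infty$.* Now Theorem 3.4 applies, by Lemma S3. Put $B=G^{-1}-I$. Then $\|B\|\le1$ and $\|B\|_F^2\le4(L\Delta+r)$. Under the conventional posterior, Lemmas S2 and S5(a) give
$$|x|^2-|u|^2=\langle u,Bu\rangle=\operatorname{tr}B+O_P\{(1+\kappa^{1/2})\|B\|_F+\kappa\}=2\Delta+o_P(r).\tag{21}$$
By Lemmas S4 and S5(d), it follows that
$$\frac{|x|^2-d}{(2d)^{1/2}}\ \Longrightarrow\ \begin{cases}N(0,1)&\text{under the post-processed posterior},\\ N(\sqrt2\lambda,1)&\text{under the conventional posterior}.\end{cases}\tag{22}$$
Under both laws $\langle e,x\rangle^2=o_P(r)$, by Lemmas S4 and S5(a).

Let $q$ be the density of $x$ under the initial posterior. It is enough to show that
$$\log\{q(x)/\gamma(x)\}=o_P(r)\quad\text{under both laws}.\tag{23}$$
Indeed, (22) then holds with $-2\log q(x)-d\log(2\pi)$ in place of $|x|^2$. The standardized cutoff defining $C_{1-\alpha,n}$ must tend to $z_\alpha$. Its conventional mass then tends to $\Phi(z_\alpha-\sqrt2\lambda)$.

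To prove (23), let $\mathcal W$ be the set of regular $w$ with $|m_1-1|+|m_2-1|\le Lr^{1/2}/n$. By Lemma S1, $P(w\notin\mathcal W)\le e^{-rL}$. For $w\in\mathcal W$, (8) shows that the conditional density of $x$ is
$$q_w(x)=f_w(v_w)\gamma_w(x),\qquad v_w=m_2^{-1/2}(x-\tau e).$$
Here $f_w$ is the function in Theorem 3.4, and $\gamma_w$ is the $N(\tau e,m_2I)$ density. We have
$$\log\frac{\gamma_w(x)}{\gamma(x)}=\frac{m_2-1}{2m_2}(|x|^2-d)+O\{d(m_2-1)^2\}+\frac{2\tau\langle e,x\rangle-\tau^2}{2m_2}.\tag{24}$$
The last numerator is at most $\langle e,x\rangle^2$. Under both laws, (24) is therefore bounded above by $o_P(r)$, uniformly over $w\in\mathcal W$.

*Negligible sets.* Any sequence of sets of Gaussian measure at most $e^{-rL}$ has probability $o(1)$ under both laws of $x$. For the post-processed law, Theorem 3.4 and (24) give $\log\{q_w(x)/\gamma(x)\}\le o_P(r)$ under the joint law of $(w,x)$. For the conventional law, the log-density of $x$ relative to $\gamma$ is
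$$\log\frac{\mu(u)}{\gamma(u)}+\frac{|x|^2-|u|^2}2+\frac12\log\det G\le O_P(r),$$
by Lemma S5(b), (21) and Lemma S2. In each case, the claim follows by restricting to the event on which the density ratio is at most $e^{rL/2}$.

*Upper bound in (23).* Let $q''$ be the contribution to $q$ from $w\notin\mathcal W$. By Markov's inequality, $\gamma\{q''>\gamma\}\le e^{-rL}$. Thus $q''(x)\le\gamma(x)$ with probability tending to one under both laws.

On $\mathcal W$ we have $\tau^2+d(m_2-1)^2\le CL^2r$. For any fixed such pair $(\tau,m_2)$, Cauchy–Schwarz and the formula for the Gaussian chi-squared divergence give
$$\gamma\{x:m_2^{-1/2}(x-\tau e)\notin\mathcal E\}\le e^{CL^2r}\gamma(\mathcal E^c)^{1/2}.$$
Take a grid of mesh $n^{-4}$ for these pairs. It has polynomially many points, so the union of the corresponding sets has Gaussian measure at most $e^{-rL}$.

If $x$ lies outside this union and $|x|\le n$, then $v_w$ is within $n^{-2}$ of $\mathcal E$ for every $w\in\mathcal W$. Theorem 3.4(b) gives $f_w(v_w)\le\exp(rn^{-c})$ for all these $w$. Using (24) and averaging over $w$ proves the upper bound.

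*Lower bound in (23).* Under the post-processed law, $P\{q(x)\le e^{-t}\gamma(x)\}\le e^{-t}$ for every $t$. This suffices because $r\to\infty$.

For the conventional law, let $\mathcal W_0$ be the set of regular $w$ with $|m_1-1|+|m_2-1|\le C_2/n$. Choose $C_2$ so that $P(w\in\mathcal W_0)\ge1/2$. Uniformly over $w\in\mathcal W_0$, (24) is $o_P(r)$ in absolute value. By the preceding Gaussian bound, $v_w\in\mathcal E$ with probability $1-o(1)$, again uniformly.

Let $y$ be independent of $x$ and uniform on the ball of radius $n^{-2}$. By Theorem 3.4(b), $\log f_w(v_w+y)\ge-rn^{-c}$ with probability $1-o(1)$. Adding $y$ to $v_w$ adds $m_2^{1/2}G^{1/2}y$ to $u$. This vector has norm at most $n^{-3/2}$, since $\|G\|=o(n)$. By Lemma S5(c), the same lower bound holds for $\log f_w(v_w)$ with probability $1-o(1)$.

Thus, for each $\varepsilon>0$, the conventional probability of $\{q_w(x)<e^{-\varepsilon r}\gamma(x)\}$ tends to zero uniformly over $w\in\mathcal W_0$. By Fubini's theorem and Markov's inequality, with conventional probability tending to one, the reverse inequality holds on a set of $w$ of probability at least $1/4$. On that event $q(x)\ge\frac14e^{-\varepsilon r}\gamma(x)$. This proves (23) and the theorem. ∎
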